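# Identification of compound sums of heavy-tailed random variables from their tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a compound sum of nonnegative, independent and identically distributed heavy-tailed random variables, whose number of terms is light-tailed and exceeds 1 with positive probability. Suppose that the tail of the summands and that of the sum are known up to relative errors smaller than every power. We show that, within this class, they determine the distribution of the number of terms, unless the tail of the summands is equivalent to $ct^{-\alpha}$ with $\alpha$ a half-integer or a rational number less than 1. Each of these indices yields a counterexample. No smoothness is assumed. In contrast, for smooth light subexponential summands, no finite number of terms of the tail expansion bounds the variance of the number of summands.

**Keywords:** asymptotic expansion, compound sum, heavy tails, identifiability, Laplace character, Puiseux series.

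## 1. Introduction.

In this paper, we read the tail expansion of a compound sum backward. To fix the notation, let $X_i$, $i\ge1$, be independent nonnegative random variables with common distribution $F$ and partial sums $S_n$. Let $N$ be an independent number of terms, and let $G$ be the distribution of $S_N$. Barbe, McCormick and Zhang (2006) expand the tail $\overline G=1-G$ in the derivatives of $\overline F$, with coefficients which mix the moments of $F$ and those of $N$. For a Weibull tail they work out seven terms, once with a Poisson and once with a geometric $N$. Could one tell, from the tails of $F$ and $G$ alone, which of the two was used? In insurance terms, do the probabilities of large claims and of large totals determine the distribution of the number of claims, when nothing is known about small claims?

In their setting, we show that a finite number of terms cannot determine the distribution of $N$, while all the terms together do. For a light-tailed $N$, the second statement extends to every heavy-tailed $F$, however irregular, outside a countable set of power tail indices which we find exactly.

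It is known that the two tails determine the mean of $N$. Indeed, $\overline G/\overline F$ tends to $EN$ for subexponential $F$ and light-tailed $N$ (Embrechts, Goldie and Veraverbeke, 1979), and its lower limit is $EN$ for every heavy-tailed $F$ (Denisov, Foss and Korshunov, 2008). Further terms are given by Omey and Willekens (1987), Barbe and McCormick (2004), and Albrecher, Hipp and Kortschak (2010); these works go from $F$ and $N$ to $G$. The inverse problem of decompounding (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010) uses the whole of $G$ and a specified model for $N$.

Closer to our question are the uniqueness theorems on a half-line, for which we refer to Ibragimov (1977) and to the survey by Ostrovskii and Ulanovskii (1989). Chaumont and Doney (2020) give classes of distributions $F$ on the line which are determined by the restrictions of $F$ and $F^{\star2}$ to the positive half-line. Kwaśnicki (2020) shows that the restrictions of all the convolution powers suffice whenever $F$ charges that half-line. In those results the data are exact and the number of summands is known. Here the summands are nonnegative, but the data are only asymptotic and $N$ is unknown.

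## 2. Main results.

We call *count* a nonnegative integer-valued random variable $N$ such that $P\{N\ge2\}>0$ and $Ee^{\epsilon N}<\infty$ for some positive $\epsilon$. A distribution $F$ on $[0,\infty)$ is *heavy-tailed* if $\int e^{\epsilon x}\,dF(x)$ is infinite for every positive $\epsilon$. A *model* is a pair $(F,N)$ made of a heavy-tailed distribution and a count. We write $\mu_{F,j}$ for the $j$-th moment of $F$.

The expansion which we invert is as follows. Let $D$ be the derivation, and let
$$L_{F,m}=\sum_{0\le j\le m}\frac{(-1)^j}{j!}\,\mu_{F,j}D^j$$
be the Laplace character of order $m\ge1$. Laplace characters are multiplied modulo $D^{m+1}$. Assume that $F$ ultimately has a hazard rate $h$ such that
$$h\text{ is smoothly varying of order }m\text{ and index in }[-1,0),\qquad \liminf_{t\to\infty}\frac{t\,h(t)}{\log t}>0. \tag{2.1}$$
Smooth variation of order $m$ and index $\kappa$ means that $h^{(m)}$ is ultimately continuous and is regularly varying of index $\kappa-m$. Theorem 2.1 of Barbe, McCormick and Zhang (2006) states that, for any count $N$,
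$$\overline G=E\bigl(NL_{F,m}^{N-1}\bigr)\overline F+o(h^m\overline F). \tag{2.2}$$

Under (2.1), a relative error is smaller than every power of $h$ if and only if it is smaller than every power of $1/t$. The latter condition makes sense without smoothness. We write $\overline F_1\approx\overline F_2$ if $\overline F_2(t)/\overline F_1(t)=1+O(t^{-k})$ at infinity for every $k$.

**Definition.** *Two models $(F_1,N_1)$ and $(F_2,N_2)$, with compound distributions $G_1$ and $G_2$, are indistinguishable if $\overline F_1\approx\overline F_2$ and $\overline G_1\approx\overline G_2$.*

**Definition.** *The exceptional indices are the rational numbers in $(0,1)$ and the half-integers $3/2,5/2,7/2,\dots$ A distribution $F$ is exceptional if $\overline F(t)\sim ct^{-\alpha}$ for some positive $c$ and some exceptional index $\alpha$.*

Our main result is the following.

**Theorem 2.1.** *Let $(F_1,N_1)$ and $(F_2,N_2)$ be indistinguishable models.*

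*(i) If $F_1$ is not exceptional, then $N_1$ and $N_2$ have the same distribution.*

*(ii) If $F_1$ is exceptional, and its index has denominator $q$ in lowest terms, then $EN_1^j=EN_2^j$ for every positive integer $j<q$.*

*(iii) If $N_1$ and $N_2$ have the same distribution, then $\int_0^\infty t^n(\overline F_1-\overline F_2)(t)\,dt=0$ for every nonnegative integer $n$. In particular, $F_1$ and $F_2$ have the same moments.*

**Corollary 2.2.** *Let two models be indistinguishable, with $F_1$ not exceptional. Assume either that $F_1$ and $F_2$ coincide on a half-line $(T,\infty)$, or that $\int e^{\epsilon\sqrt x}\,dF_1(x)$ is finite for some positive $\epsilon$. Then $F_1=F_2$, and $N_1$ and $N_2$ have the same distribution.*

**Remark.** The tail of the summands is needed, since $(F^{\star2},N)$ and $(F,2N)$ have the same compound distribution. So is the heavy tail assumption. If $F$ is standard exponential and $P\{N=n\}=2^{-n-1}$, then $\overline G(t)=e^{-t/2}/2$. Changing finitely many probabilities of $N$ then changes $\overline G$ only by $O(t^ke^{-t})$ for some $k$.

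No index can be removed from the exceptional list, and (ii) is sharp, even when the tails are known exactly.

**Theorem 2.3.** *For every exceptional index $\alpha$, with denominator $q$, there are two models such that $\overline F_1(t)\sim ct^{-\alpha}$ with $c>0$, $F_1=F_2$ and $G_1=G_2$ on a half-line $(T,\infty)$, and $EN_1^q\neq EN_2^q$.*

At half-integers the failure affects the usual distributions. We say that $F$ is of *Pareto type with index $\alpha$* if it ultimately has a density with an asymptotic expansion $\sum_{j\ge0}c_jt^{-\alpha-1-j}$, where $c_0>0$.

**Theorem 2.4.** *Let $(F_1,N_1)$ be a model, with $F_1$ of Pareto type with index $n+1/2$ for some nonnegative integer $n$. Let $N_2$ be a count with $EN_2=EN_1$. If $n\ge2$, assume further that $|EN_2^j-EN_1^j|\le\epsilon$ for $2\le j\le n+1$, where $\epsilon$ is a positive number depending only on $(F_1,N_1)$. Then there is an $F_2$ such that $(F_2,N_2)$ is indistinguishable from $(F_1,N_1)$.*

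Finally, Theorem 2.1 requires all the terms of (2.2).

**Theorem 2.5.** *Let $(F_1,N_1)$ be a model such that $F_1$ satisfies (2.1) for some $m\geq 1$. There are models $(F_2,N_2)$, with $N_2$ bounded and of arbitrarily large variance, such that $F_2=F_1$ on a half-line $(T,\infty)$ and $\overline G_2=\overline G_1+o(h^m\overline F_1)$.*

## 3. Examples.

*Example 1.* Let $\overline F(t)=e^{-t^\beta}$ with $0<\beta<1$. The tails determine the distribution of $N$ and the moments of $F$. For the first of these moments we can be explicit. Let $M$ have generating function $E(Nz^{N-1})/EN$, and set $Y=S_M$. The coefficient of $(-1)^j\overline F^{(j)}/j!$ in (2.2) is $C_j=EN\,EY^j$. Since $P\{Y>t\}\sim EM\,\overline F(t)$, we have $EY^j\sim EM\,\Gamma(1+j/\beta)$ as $j$ tends to infinity. Hence
$$EN(N-1)=\lim_{j\to\infty}\frac{C_j}{\Gamma(1+j/\beta)},\qquad \mu_{F,1}=\frac{C_1}{EN(N-1)}.$$
Thus the variance of $N$ is read from the late terms of the expansion, in agreement with Theorem 2.5.

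If $\beta\ge1/2$, Corollary 2.2 shows that the tails determine $F$ as well. If $\beta<1/2$, they do not. Take $\gamma$ in $(\beta,1/2)$, and add to the density of $F$ a small multiple of $\operatorname{Im}\exp(-e^{-i\pi\gamma}t^\gamma)$. As is classical, all the moments of this function vanish. We obtain a distribution $F_2\ne F$ with the same Laplace characters. It satisfies (2.1) for every $m$, and $(\overline F_2-\overline F)^{(j)}=O(t^{-k}\overline F)$ for all $j$ and $k$. By (2.2), the models $(F,N)$ and $(F_2,N)$ are indistinguishable.

*Example 2.* We return to the question of the introduction. Let $\overline F(t)=e^{-t^{1/3}}$, let $N_1$ be geometric and $N_2$ be Poisson, both with mean 3. Let $J$ have generating function $1-\frac23\log(4-3z)$; the coefficients are nonnegative because $2\log4<3$. If $K$ is the distribution of $S_J$, then
$$E\bigl(N_2L_{K,m}^{N_2-1}\bigr)=3e^{3(L_{K,m}-1)}=3(4-3L_{F,m})^{-2}=E\bigl(N_1L_{F,m}^{N_1-1}\bigr).$$
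Lemma 4.7 below provides an $F_2$ which has the first $m$ moments of $K$ and coincides with $F$ on a half-line. The Poisson compound of $F_2$ and the geometric compound of $F$ then share the expansion
$$\bigl(3+36\,t^{-2/3}+1044\,t^{-4/3}+2088\,t^{-5/3}+\cdots\bigr)e^{-t^{1/3}}$$
up to $o(h^m\overline F)$. This can be done for each $m$. By Theorem 2.1, no single $F_2$ does it for all $m$.

*Example 3.* Let $\overline F(t)=(1+t)^{-\alpha}$. For $\alpha$ equal to $4/3$, $\sqrt2$ or $2$, the tails determine the distribution of $N$. For a half-integer $\alpha$ they never do, since Theorem 2.4 applies to a slight mixture of $N$ with any other count of the same mean. For $\alpha$ equal to $1/2$ or $3/2$, they determine $EN$ and nothing else about $N$. For rational $\alpha<1$ with denominator $q\ge3$, they determine $q-1$ moments of $N$; we do not decide whether they determine more for this particular $F$.

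## 4. Proofs.

Given two models, define for $s\ge0$
$$u_i(s)=\int(e^{-sx}-1)\,dF_i(x)=-s\int_0^\infty e^{-st}\,\overline F_i(t)\,dt,$$
and set $p_i(w)=E(1+w)^{N_i}-1$. The power series $p_i$ converges near 0, has nonnegative coefficients and determines the distribution of $N_i$. Its derivatives at 0 are the factorial moments, and $p_i''(0)>0$. The function associated to $G_i$ as $u_i$ is to $F_i$ is $p_i(u_i)$. We put
$$a=u_2-u_1,\qquad b=p_2(u_2)-p_1(u_1),\qquad \Theta(w,y,z)=p_2(w+y)-p_1(w)-z,$$
so that
$$\Theta(u_1,a,b)=0. \tag{4.1}$$

If the models are indistinguishable, $a$ and $b$ are infinitely differentiable on $[0,\infty)$ and vanish at 0. Their Taylor series $A$ and $B$ at 0 have coefficients
$$A_n=\frac{(-1)^n}{(n-1)!}\int_0^\infty t^{n-1}(\overline F_2-\overline F_1)(t)\,dt,\qquad n\geq1, \tag{4.2}$$
and similarly for $B_n$, with $G_i$ in place of $F_i$. Thus the conclusion of Theorem 2.1(iii) is that $A=0$.

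For a formal series $U$, we write $U_n$ or $[s^n]U$ for its coefficients, and $|U|$ for the series of their absolute values. The *order* of a series is its least exponent.

### 4.1. Proof of Theorem 2.1 when all moments are finite.

Our first lemma says that an analytic relation between a divergent series and much smaller ones can be differentiated. It is suggested by the chain rule for late coefficients of Bender (1975) and Borinsky (2018), but it requires no regularity of the coefficients. The proof combines Cauchy's majorants with the reduction to a fixed point equation that is customary for analytic equations (see Artin, 1968).

**Lemma 4.1.** *Let $U$, $A$, $B$ be real formal series without constant term, with $U$ divergent. Let $\psi$ be a convergent series with nonnegative coefficients and $\psi(0)=0$. Assume that for every $k$ there is a constant $C_k$ such that*
$$|A_{n+k}|+|B_{n+k}|\le C_k\,[s^n]\psi(|U|),\qquad n\ge1. \tag{4.3}$$
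*If $\Xi(w,y,z)$ is a convergent series and $\Xi(U,A,B)=0$, then $\partial_w\Xi(U,A,B)=0$.*

**Proof.** Suppose that $\partial_w\Xi(U,A,B)$ has finite order $d$, and set $k=2d+2$. Write
$$U=U^\circ+s^{d+1}W,\qquad A=A^\circ+s^kY,\qquad B=B^\circ+s^kZ,$$
where $U^\circ$, $A^\circ$, $B^\circ$ are the truncations at degrees $d+1$, $k$, $k$. The series $W$, $Y$, $Z$ have no constant term. Taylor's formula gives
$$\Xi(U^\circ+s^{d+1}w,\,A^\circ+s^ky,\,B^\circ+s^kz)=\xi_0(s)+s^{d+1}\xi_1(s)w+s^k\xi_2(s,w,y,z),$$
with $\xi_0$, $\xi_1$, $\xi_2$ convergent. The series $\xi_1=\partial_w\Xi(U^\circ,A^\circ,B^\circ)$ agrees with $\partial_w\Xi(U,A,B)$ up to degree $d$. Hence $\xi_1=s^de(s)$ with $e(0)\ne0$.

Substituting $W$, $Y$, $Z$ yields
$$\xi_0+s^{k-1}eW+s^k\xi_2(s,W,Y,Z)=0.$$
So $s^k$ divides $\xi_0$, and $W=s\Lambda(s,W,Y,Z)$ for the convergent series $\Lambda=-(s^{-k}\xi_0+\xi_2)/e$.

Define the convergent series with nonnegative coefficients
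$$\chi(s,w)=C_k\,\psi(|U^\circ|+s^{d+1}w),\qquad \Gamma(s,w)=|\Lambda|\bigl(s,w,\chi(s,w),\chi(s,w)\bigr).$$
By (4.3), $|Y|$ and $|Z|$ are coefficientwise at most $\chi(s,|W|)$. Therefore $|W|$ is coefficientwise at most $s\Gamma(s,|W|)$.

By the implicit function theorem, the equation $V=s\Gamma(s,V)$ has a convergent solution with $V(0)=0$. The coefficient of $s^n$ in $s\Gamma(s,V)$ is a polynomial in $V_1,\dots,V_{n-1}$ with nonnegative coefficients. Induction then gives $|W_n|\le V_n$ for all $n$. Thus $W$ converges, and so does $U$, a contradiction. ∎

Assume now that the models are indistinguishable and that $F_1$ has all its moments. Then so has $G_1$. The Taylor series of $u_1$ is
$$U=\sum_{n\ge1}\frac{(-1)^n}{n!}\,\mu_{F_1,n}s^n,$$
and it diverges because $F_1$ is heavy-tailed.

For every $k$ we have $|\overline F_2-\overline F_1|(t)\le C_kt^{-k}\overline F_1(t)$ on $(0,\infty)$, for some $C_k$. By (4.2), for $n\geq1$,
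$$|A_{n+k}|\le \frac{C_k}{(n+k-1)!}\int_0^\infty t^{n-1}\overline F_1(t)\,dt\le C_k|U_n|.$$
In the same way, after increasing $C_k$,
$$|B_{n+k}|\le C_k\bigl|[s^n]p_1(U)\bigr|\le C_k[s^n]p_1(|U|).$$
Hence (4.3) holds with $\psi(w)=w+p_1(w)$.

Relation (4.1) gives $\Theta(U,A,B)=0$. Applying Lemma 4.1 successively to $\Theta$, $\partial_w\Theta$, $\partial_w^2\Theta,\dots$, we obtain
$$p_2^{(j)}(U+A)=p_1^{(j)}(U),\qquad j\ge1.$$
The constant terms show that $p_1=p_2$. Then $p_1'(U+A)=p_1'(U)$, and $p_1''(0)\ne0$ forces $A=0$. This proves the theorem in this case.

### 4.2. Proof of Theorem 2.1 when some moment is infinite.

We keep assuming that the models are indistinguishable. Set $\Phi(s,w)=\Theta\bigl(w,A(s),B(s)\bigr)$, a formal series with $\Phi(0,w)=p_2(w)-p_1(w)$. By a Puiseux series we mean a formal series in the positive powers of $s^{1/r}$, for some integer $r$.

**Lemma 4.2.** *Assume that $p_2-p_1$ has finite order $d$. Then $\Phi(s,\cdot)$ has at most $d$ distinct roots among complex Puiseux series. One of them is an asymptotic expansion of $u_1(s)$ as $s$ decreases to 0.*

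**Proof.** The formal Weierstrass preparation theorem and the Newton–Puiseux theorem give a positive multiple $r$ of $d$ such that
$$\Phi(x^r,w)=\Omega(x,w)\prod_{1\le j\le d}\bigl(w-W_j(x)\bigr), \tag{4.4}$$
where $\Omega(0,0)\ne0$ and $W_j\in x\,\mathbb C[[x]]$. This proves the first assertion.

Put $v(x)=u_1(x^r)$. By (4.1), $(p_2-p_1)(v(x))=O(x^r)$. Since $v(x)$ tends to 0, it follows that $v(x)=O(x)$.

Write $W^{[k]}$ for the part of a series $W$ of degree less than $k$. The smooth function $\Theta(w,a(x^r),b(x^r))$ has Taylor series (4.4) and vanishes at $w=v(x)$. Taylor's formula therefore yields, for every $k$,
$$\prod_{1\le j\le d}\bigl|v(x)-W_j^{[dk]}(x)\bigr|=O(x^{dk}),$$
and consequently
$$\min_j\bigl|v(x)-W_j^{[k]}(x)\bigr|=O(x^k).$$

Choose $k_0$ such that distinct $W_j$ have distinct truncations $W_j^{[k_0]}$. For $k\ge k_0$, the values at $x$ of distinct $W_j^{[k]}$ are at distance at least $cx^{k_0-1}$ for small $x$, with $c>0$. Since $v$ is continuous, a single root $W$ satisfies $v=W^{[k]}+O(x^k)$. This root is determined by $W^{[k_0]}$, so it does not depend on $k$. ∎

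The next lemma converts such an expansion into a tail estimate.

**Lemma 4.3.** *Assume that $F_1$ has an infinite moment and that $u_1$ has a Puiseux series as asymptotic expansion. Then this series has a noninteger exponent. If $\alpha$ is the smallest one, then $\overline F_1(t)\sim ct^{-\alpha}$ for some positive $c$.*

**Proof.** Let $n\ge0$ be the largest integer for which $\mu_{F_1,n}$ is finite, and set
$$\rho(s)=(-1)^{n+1}\int\Bigl(e^{-sx}-\sum_{0\le j\le n}\frac{(-sx)^j}{j!}\Bigr)\,dF_1(x).$$
The integrand, with its sign, is nonnegative and at most a constant times $\min\bigl((sx)^n,(sx)^{n+1}\bigr)$. Dominated convergence gives $\rho(s)=o(s^n)$, while Fatou's lemma shows that $\rho(s)/s^{n+1}$ tends to infinity.

Since $\rho$ has a Puiseux expansion, $\rho(s)\sim c's^\alpha$ with $c'>0$ and $n<\alpha<n+1$. By Theorem 8.1.6 of Bingham, Goldie and Teugels (1989), this is equivalent to $\overline F_1(t)\sim(-1)^nc'\,t^{-\alpha}/\Gamma(1-\alpha)$. ∎

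Assume that $F_1$ has an infinite moment. We use the convergent series
$$Q(w,y)=\frac{p_2(w+y)-p_2(w)}{y},\qquad\text{for which }\ \partial_wQ(0,0)=p_2''(0)\neq0.$$

*Proof of (i) and (ii).* Suppose that $\delta=p_2-p_1$ has finite order $d$. By Lemmas 4.2 and 4.3, $\overline F_1(t)\sim ct^{-\alpha}$, where $\alpha$ is the least noninteger exponent of a root $W$ of $\Phi$. Let $q\ge2$ be the denominator of $\alpha$.

Multiplying $s^{1/r}$ by an $r$-th root of unity leaves $\Phi$ unchanged. It multiplies the coefficient of $s^\alpha$ in $W$ by a $q$-th root of unity, and each of these occurs. So $\Phi$ has $q$ distinct roots, and $d\ge q$. This proves (ii).

To prove (i), it remains to exclude that $\alpha>1$ and $q\ge3$. In that case $\Phi$ has three distinct roots $W_1,W_2,W_3$, all with the nonzero leading term $-\mu_{F_1,1}s$. We have
$$\Phi(s,w)=\delta(w)+A\,Q(w,A)-B.$$
Taking divided differences in $w$, denoted by brackets, we get
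$$\delta[W_1,W_2]+A\,Q[W_1,W_2]=0,\qquad \delta[W_1,W_2,W_3]+A\,Q[W_1,W_2,W_3]=0. \tag{4.5}$$

The first and second divided differences of $w^j$ are the sums of all the monomials of degree $j-1$ and $j-2$ in their arguments. Hence $\delta[W_1,W_2]$ has order exactly $d-1$ in $s$, and $\delta[W_1,W_2,W_3]$ has order exactly $d-2$. The series $Q[W_1,W_2]$ has constant term $p_2''(0)\neq 0$, and $Q[W_1,W_2,W_3]$ has no negative exponent. The first equation in (4.5) thus shows that $A$ has order $d-1$. The second shows that $A$ has order at most $d-2$. This contradiction proves (i).

*Proof of (iii).* If $p_1=p_2$, then $b=a\,Q(u_1,a)$. Suppose that $A$ has finite order $k$. Then $a(s)/s^k$ extends smoothly to $s=0$, where it does not vanish. Since $b(s)=O(s^k)$, the function $b(s)/s^k$ extends smoothly as well. So $Q(u_1,a)=b/a$ is smooth on some interval $[0,\epsilon)$.

By the implicit function theorem, $u_1$ is a smooth function of $a$ and $b/a$ near $s=0$. It therefore has an expansion in integer powers of $s$, contradicting Lemma 4.3. Hence $A=0$. ∎

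**Proof of Corollary 2.2.** In the first case, $\overline F_1-\overline F_2$ has compact support and vanishing moments, so it vanishes. In the second, $\mu_{F_1,n}\le C\epsilon^{-2n}(2n)!$. Carleman's condition $\sum_n\mu_{F_1,n}^{-1/(2n)}=\infty$ holds, and $F_1$ is determined by its moments among distributions on $[0,\infty)$. ∎

### 4.3. Proof of Theorem 2.3.

We use distributions on the integers.

Assume first that $q\ge3$, so that $\alpha<1$. Let $F_1=F_2$ have generating function $1-(1-z)^\alpha$. Its tail is equivalent to $t^{-\alpha}/\Gamma(1-\alpha)$. Let $N_1$ and $N_2$ have generating functions $2^{-q}\bigl((1+z)^q\pm(1-z)^q\bigr)$. These differ by $2^{1-q}(1-z)^q$, so $EN_1^q\neq EN_2^q$. The generating functions of $G_1$ and $G_2$ differ by the polynomial $2^{1-q}(1-z)^{q\alpha}$, so $G_1=G_2$ on a half-line.

Assume now that $\alpha=n+1/2$, with $n\ge0$. Set
$$\rho(z)=\frac{z+\cdots+z^{n+1}}{n+1}-1,\qquad \sigma(z)=(-1)^{n+1}\epsilon(1-z)^\alpha.$$
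The coefficient of $z^j$ in $\sigma$ is positive for $j>n$, and is equivalent to a constant times $j^{-\alpha-1}$. For small $\epsilon>0$ and $i=1,2$, the function $1+i\rho/3+\sigma$ thus generates a distribution $F_i$. These two distributions coincide beyond $n+1$ and have the required tail.

Let $N_i$ take each of the values 0 and 2 with probability $1/(2i)$, and the value 1 otherwise. Then $EN_1^2\ne EN_2^2$ and $p_i(w)=w+w^2/(2i)$. Hence
$$p_i\Bigl(\frac{i\rho}3+\sigma\Bigr)=\sigma+\frac{\rho\sigma}{3}+\Bigl(\frac{i\rho}3+\frac{i\rho^2}{18}+\frac{\sigma^2}{2i}\Bigr).$$
The last bracket is a polynomial and the rest does not depend on $i$. So $G_1=G_2$ on a half-line. ∎

### 4.4. Proof of Theorem 2.4.

For a signed measure $\nu$ on $[0,\infty)$, we write $\widehat\nu$ for its Laplace transform, $\overline\nu(t)=\nu(t,\infty)$, and $\|\nu\|_k=\int(1+x)^k\,d|\nu|(x)$. Functions are identified with the measures of which they are densities. If $\|\nu\|_k$ is finite, then $\widehat\nu(s)$ is a polynomial plus $O(s^k)$ as $s$ decreases to 0.

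We first isolate the heavy part of a Pareto type distribution.

**Lemma 4.4.** *Let $F$ be of Pareto type with index $n+1/2$, let $k>n$ be an integer, and let $\eta>0$. There is a smooth function $\theta$, depending on $F$ only through the expansion of its density, such that*

*(a) $\|\theta\|_0\le\eta$ and $\|F-\theta\|_k<\infty$;*

*(b) $\theta\star\theta$ has compact support;*

*(c) $\widehat\theta(s)/\sqrt s$ is entire and equivalent to $cs^n$ at 0, with $c\neq0$;*

*(d) $\overline\theta^{(j)}(t)=O(t^{-j})$ at infinity for every $j\geq 0$.*

**Proof.** For a smooth $\phi$ with compact support in $(0,\infty)$, define its derivative of order one half,
$$\theta(t)=\frac1{\sqrt\pi}\int_0^t\phi'(x)(t-x)^{-1/2}\,dx.$$
Then $\widehat\theta=\sqrt s\,\widehat\phi$. Hence $\theta\star\theta=(\phi\star\phi)'$, which gives (b). For large $t$,
$$\theta(t)=-\frac1{2\sqrt\pi}\int\phi(x)(t-x)^{-3/2}\,dx=\sum_{j\ge0}\gamma_jm_jt^{-3/2-j},$$
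where $m_j=\int x^j\phi(x)\,dx$ and the $\gamma_j$ are nonzero universal constants. This gives (d).

Prescribe $m_0,\dots,m_{k-1}$ so that the density of $F-\theta$ is $O(t^{-3/2-k})$. Then $\|F-\theta\|_k$ is finite. The first nonzero moment of $\phi$ is $m_n$, which gives (c).

To realize these moments, take smooth $\chi_j$ supported in $(1,2)$ with $\int x^i\chi_j(x)\,dx=\delta_{ij}$ for $i,j<k$, and set
$$\phi(x)=\sum_{j<k}m_jT^{-j-1}\chi_j(x/T).$$
By scaling, $\|\theta\|_0=O(T^{-1/2})$, which is at most $\eta$ for $T$ large. ∎

Since $k$ is arbitrary, $\widehat F-1$ has an asymptotic expansion $R+S$ at 0. Here $R\in s\,\mathbb R[[s]]$, and $S\in\sqrt s\,\mathbb R[[s]]$ has order $n+1/2$ and depends only on the expansion of the density. The next lemma returns from transforms to tails.

**Lemma 4.5.** *Consider two models such that $F_1$ and $F_2$ are of Pareto type with index $n+1/2$, and their densities have the same expansion. If the expansion of $b$ at 0 contains only integer powers of $s$, then $\overline G_1\approx\overline G_2$.*

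**Proof.** Fix $k>n$. Choose $\eta$ such that both $E(1+3\eta)^{N_i}$ are finite, and take $\theta$ from Lemma 4.4. Put $\rho=F_i-\theta$, so that $\|\rho\|_0\le1+\eta$. Separating even and odd powers of $\theta$ in the binomial formula gives
$$F_i^{\star m}=\lambda_m+\theta\star\kappa_m,$$
where $\lambda_m$ and $\kappa_m$ are the sums, over even and odd $j$ respectively, of
$$\binom mj\rho^{\star(m-j)}\star(\theta\star\theta)^{\star\lfloor j/2\rfloor}.$$

From $1+x_1+\cdots+x_l\le l\max_i(1+x_i)$, we obtain
$$\|\nu_1\star\cdots\star\nu_l\|_k\le l^k\sum_i\|\nu_i\|_k\prod_{j\ne i}\|\nu_j\|_0.$$
Both $\|\rho\|_k$ and $\|\theta\star\theta\|_k$ are finite. So, for $m\ge1$ and a constant $C$ independent of $m$,
$$\|\lambda_m\|_k+\|\kappa_m\|_k\le Cm^{k+1}\sum_j\binom mj(1+\eta)^{m-j}\eta^j=Cm^{k+1}(1+2\eta)^m.$$
Averaging over $N_i$ shows that $G_2-G_1=\lambda+\theta\star\kappa$, with $\|\lambda\|_k$ and $\|\kappa\|_k$ finite.

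By assumption, $\widehat\theta\,\widehat\kappa=b-\widehat\lambda$ is a polynomial plus $O(s^k)$. Set $l=k-n$. If the first nonzero moment of $\kappa$ had order $j<l$, this product would be equivalent to a nonzero multiple of $s^{n+j+1/2}$. That is impossible, since the exponent is not an integer and is less than $k$. So the moments of $\kappa$ of order less than $l$ vanish.

For large $t$ and all $x\ge0$, (d) gives
$$\Bigl|\overline\theta(t-x)-\sum_{j<l}\frac{(-x)^j}{j!}\,\overline\theta^{(j)}(t)\Bigr|\le C(x/t)^l.$$
This follows from Taylor's formula if $x\le t/2$, and by bounding each term otherwise. Integrating with respect to $\kappa$ yields $\overline{\theta\star\kappa}(t)=O(t^{-l})$. Since $\overline\lambda(t)=O(t^{-k})$, we get $(\overline G_2-\overline G_1)(t)=O(t^{n-k})$. The result follows because $k$ is arbitrary and $\overline G_1\ge P\{N_1\ge1\}\overline F_1$. ∎

We also need a version, preserving positivity, of the classical construction of a function with prescribed moments (see Boas, 1939).

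**Lemma 4.6.** *Let $F$ be of Pareto type with index $n+1/2$. There is a positive $\epsilon$ with the following property. For any real sequence $(m_j)_{j\geq0}$ with $m_0=0$ and $|m_j|\le\epsilon$ for $j\le n$, there is a function $g$ such that $F+g$ is a distribution, $g(t)=O(t^{-k})$ for every $k$, and $\int t^jg(t)\,dt=m_j$ for every $j$.*

**Proof.** On some half-line $[T_0,\infty)$, $F$ has a density $f(t)\ge ct^{-n-3/2}$ with $c>0$. Take continuous $\chi_j$ supported in $(1,2)$ with $\int x^i\chi_j(x)\,dx=\delta_{ij}$ for $i\le j$. Define inductively
$$g_j(t)=\ell_jT_j^{-j-1}\chi_j(t/T_j),\qquad \ell_j=m_j-\sum_{i<j}\int t^jg_i(t)\,dt.$$

For $j\le n$, take $T_j=2^jT_0$; then $|g_j|\le f$ if $\epsilon$ is small enough. For $j>n$, take $T_j\ge2T_{j-1}$ so large that $|g_j(t)|\le\min\bigl(f(t),t^{-j}\bigr)$. The $g_j$ have disjoint supports, and $g=\sum_jg_j$ has the required properties. ∎

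We turn to the theorem. Let $R+S$ be the expansion of $u_1$. For a power series $p$, set
$$\widetilde p(w,v)=\sum_{j\ge0}\frac{p^{(2j+1)}(w)}{(2j+1)!}\,v^j.$$
Since $S^2\in s\,\mathbb R[[s]]$, the part of $p(R+S)$ with noninteger exponents is $S\,\widetilde p(R,S^2)$.

We have $\widetilde p_2(0,0)=EN_2=\widetilde p_1(0,0)$ and $\partial_w\widetilde p_2(0,0)=p_2''(0)\ne0$. By the formal implicit function theorem, there is an $A\in s\,\mathbb R[[s]]$ such that
$$\widetilde p_2(R+A,S^2)=\widetilde p_1(R,S^2). \tag{4.6}$$
By Lemma 4.5, it suffices to find an $F_2$ whose density has the same expansion as that of $F_1$, and such that $u_2$ has expansion $R+A+S$. Lemma 4.6 with $m_j=(-1)^jj!A_j$ provides one if $A_1,\dots,A_n$ are small. For $n=0$ there is no condition.

Since $S^2$ has order $2n+1$, equation (4.6) reads $p_2'(R+A)=p_1'(R)$ modulo $s^{n+1}$. Therefore $A_1,\dots,A_n$ are continuous functions of $EN_2^2,\dots,EN_2^{n+1}$, and vanish when these moments equal those of $N_1$. This settles the case $n\ge2$.

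If $n=1$, the linear term of $R+A$ is $-\mu s$, with $\mu=\mu_{F_1,1}\,p_1''(0)/p_2''(0)>0$. Keep $F_1$ on a sufficiently remote half-line, and put the remaining mass at one point, chosen so that the resulting distribution $F_0$ has mean $\mu$. The expansion of $\widehat F_0-1$ is $R_0+S$, and $R+A-R_0$ has no linear term. Lemma 4.6, applied to $F_0$ and this series, gives $F_2$. ∎

### 4.5. Proof of Theorem 2.5.

The last lemma attaches a given tail to given moments.

**Lemma 4.7.** *Let $F$ and $K$ be distributions on $[0,\infty)$ with $m$ finite moments, $K$ having unbounded support. There is a distribution on $[0,\infty)$ which has the first $m$ moments of $K$ and coincides with $F$ on a half-line $(T,\infty)$.*

**Proof.** Choose $T_0$ such that the restriction of $K$ to $[0,T_0]$ has more than $m$ points in its support. For $T>T_0$, there is then a unique polynomial $\pi$ of degree at most $m$ such that
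$$\int_{[0,T_0]}x^j\pi(x)\,dK(x)=\int_{(T,\infty)}x^j\,d(K-F)(x),\qquad 0\le j\le m.$$
It tends to 0 as $T$ tends to infinity. For large $T$, the measure $K|_{[0,T]}+\pi K|_{[0,T_0]}+F|_{(T,\infty)}$ is thus nonnegative, and it has the required properties. ∎

Define $Y$ from $(F_1,N_1)$ as in Example 1. The operator in (2.2) is $EN_1$ times the Laplace character of the distribution of $Y$. Set $\gamma(y)=(y,\dots,y^m)$.

The point $E\gamma(Y)$ is interior to the convex hull of $\gamma\bigl((0,\infty)\bigr)$. Otherwise a separating hyperplane would give a nonconstant polynomial $\pi$, nonnegative on $[0,\infty)$, with $E\pi(Y)=0$; this is impossible since $Y$ is unbounded. Hence $E\gamma(Y)$ is interior to the convex hull of finitely many points $\gamma(y_i)$, with the $y_i$ distinct and positive.

Let $S_n$ be the partial sums for $F_1$, and let $n_i=\lfloor\lambda y_i/\mu_{F_1,1}\rfloor$. By the law of large numbers in $L^m$, $E\gamma(S_{n_i}/\lambda)$ tends to $\gamma(y_i)$ as $\lambda$ tends to infinity. So, for large $\lambda$, there are probabilities $\omega_i$ such that
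$$E\gamma(Y)=\sum_i\omega_i\,E\gamma(S_{n_i}/\lambda). \tag{4.7}$$

Let $N_2$ equal $n_i+1$ with probability $\omega_i\,EN_1/(n_i+1)$, and 0 otherwise. For large $\lambda$, this defines a bounded count with $EN_2=EN_1$. Moreover $EN_2(N_2-1)=EN_1\sum_i\omega_in_i$ tends to infinity with $\lambda$, and so does the variance of $N_2$.

By Lemma 4.7, there is an $F_2$ which coincides with $F_1$ on a half-line and has the first $m$ moments of $X_1/\lambda$. Equality (4.7) then says that
$$E\bigl(N_2L_{F_2,m}^{N_2-1}\bigr)=E\bigl(N_1L_{F_1,m}^{N_1-1}\bigr).$$
Both distributions satisfy (2.1), and the result follows from (2.2). ∎
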